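# The Full Spectrum of Vanishing Curvature in Randomly Initialized Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polynomial factors, every Hessian eigenvalue of a randomly initialized deep linear network whose signal vanishes. The result is non-asymptotic and holds at every width, for every symmetric weight distribution with finite variance and bounded density. For width $d$, depth $L$ and full-rank data, the spectrum splits into $d$ groups. The $i$-th group consists of $(2(d-i)+1)L$ eigenvalues, of both signs, all of the size of the $i$-th singular value of the product of the weights. At fixed width, curvature therefore decays at $d$ rates, one for each Lyapunov exponent. For both linear and ReLU networks we also give matching upper and lower bounds on the gradient, the Hessian blocks and the two extreme eigenvalues. Under Xavier and He initialization these all vanish when $d=o(L/\log L)$, and the logarithm is necessary for linear networks.

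## 1 Introduction and related work

Deep, narrow networks are hard to train from a random start, even with the variances of Glorot and Bengio (2010) and He et al. (2015). Orvieto et al. (2021) explained this by showing that curvature vanishes together with the gradient. Their Theorem 6 gives almost sure upper bounds for networks of width one. For larger widths, their Theorem 10 and Corollary 11 give upper bounds in expectation. These do not decay under Xavier or He initialization, and the authors leave open the case where width grows more slowly than depth.

The *forward pass* in this regime is well understood. At fixed width it is governed by Lyapunov exponents (Furstenberg and Kesten, 1960; Newman, 1986). Kogler et al. (2026) extended this theory to leaky ReLU activations, and Haas et al. (2026) to gated Jacobians. Hanin and Nica (2020) and Hanin and Paouris (2021) let width and depth grow together. Exponential lower bounds on training time were proved by Shamir (2019) for width one, and by Hu et al. (2020) for Gaussian linear networks of width at most $L^{1-\epsilon}$.

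Less is known about the *Hessian*. Iyer et al. (2023) compute its mean squared Frobenius norm in ReLU networks. Singh et al. (2021) bound its rank in linear networks and find an exact rank formula empirically. Eigenvalues have been studied for one hidden layer (Singh and Hofmann, 2024), at balanced weights (Ghosh et al., 2025; Deng et al., 2026), as functions of the data (Singh et al., 2026) and through symmetry (Arjevani, 2026). To our knowledge, no earlier work locates the individual eigenvalues of the full, indefinite Hessian at a deep i.i.d. initialization.

We make three contributions.

- We locate **every** Hessian eigenvalue of a linear network in the vanishing regime, with exact group sizes (Theorem 7, our main result). This gives limit laws for the spectrum at fixed and at growing width.
- For linear and ReLU networks of any width, we replace upper bounds in expectation by two-sided bounds with high probability (Theorem 4). We deduce when Xavier and He initialization lead to vanishing curvature (Proposition 5).
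- We show that the same scale gives the time needed to leave the initial plateau (Proposition 6).

## 2 Notation and setting

Let $L\ge3$ and $W_1,\dots,W_L\in\mathbb R^{d\times d}$. We study the model of Orvieto et al. (2021),
$$
\mathcal L(W)=\frac1{2n}\sum_{a=1}^n\|y_a-Bh_a\|^2,\qquad h_a=\phi\big(W_L\,\phi(\cdots\phi(W_1\phi(Ax_a)))\big)\in\mathbb R^d,\quad y_a\in\mathbb R^{d_{\rm out}}.
$$
The activation $\phi$ is the identity (then $p=1$) or the ReLU (then $p=1/2$). Derivatives are taken in the $N=Ld^2$ entries of $W$. The Hessian is $H$, with layer blocks $H_{k\ell}$.

Let $Y,Z,F$ be the matrices with columns $y_a/\sqrt n$, $\phi(Ax_a)/\sqrt n$ and $Bh_a/\sqrt n$, so that $\mathcal L=\frac12\|Y-F\|^2$. Norms are Euclidean (Frobenius), $X^+$ is the pseudoinverse of $X$, and $s_i(X)$ is its $i$-th largest singular value. We write $W_{\ell:k}=W_\ell\cdots W_k$. For linear networks $F=BPZ$, and we set
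$$
P=W_{L:1},\qquad s_i=s_i(P),\qquad C=ZY^\top B .
$$
The *signal size* is $m=s_1$ for linear networks and $m=\max_a\|h_a\|$ for ReLU networks.

**Assumption 1 (Random initialization).** The entries of $W$ are i.i.d. and symmetric, with variance $\sigma^2$ and density at most $K/\sigma$.

Uniform and Gaussian weights satisfy this with an absolute constant $K$. Compared with Orvieto et al. (2021), we add a density bound and drop the fourth moment. Xavier and He initialization take $pd\sigma^2=1$, and LeCun initialization takes $d\sigma^2=1/3$.

**Assumption 2 (Data).** The data and $A$ are fixed, and $Z\neq0$. In the linear case $B$ is fixed and $C\ne0$. In the ReLU case $B$ is independent of $W$ with entries as in Assumption 1, and the labels are nonzero with nonnegative entries (for example, one-hot).

**Polynomial factors.** Let $\kappa$ be any common upper bound on
$$
L,\ d,\ n,\ d_{\rm out},\ \sigma,\ K/\sigma,\ \|Y\|,\ \|Z\|,\ \|Z^+\|,
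$$
and also on $\|B\|,\|B^+\|,\|C^+\|$ (linear case) or on every $1/\|y_a\|$ (ReLU case). We write $u\lesssim v$ if $u\le\kappa^cv$ for an **absolute** constant $c$, and $u\approx v$ if $u\lesssim v\lesssim u$.

"W.h.p." means with probability at least $1-1/\kappa$. Replacing $\kappa$ by a fixed power only changes $c$, so we may intersect $\kappa^{O(1)}$ such events. By Markov's inequality, $\|W\|\lesssim1$ w.h.p. Finally, $c_0$ is a sufficiently large absolute constant, and the *vanishing regime* is the event $m\le\kappa^{-c_0}$.

## 3 Vanishing at arbitrary width and implications for optimization

At width one, $\partial P/\partial w_k=P/w_k$, so derivatives are comparable to the forward pass. At larger width the paths through the network overlap and this identity is lost. The next lemma shows that the comparison holds for any polynomial in the weights. It is in the spirit of the inequalities of Brudnyi (1999) and Carbery and Wright (2001), and of the principle that random inputs are far from ill-posed ones (Demmel, 1988).

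**Lemma 3 (Polynomials are stable near a random point).** Let $g\not\equiv0$ be a vector-valued polynomial on $\mathbb C^N$ of degree at most $\delta$ in each variable. Put $g_\rho=\max\{\|g(W+E)\|:E\in\mathbb C^N,\ \|E\|_\infty\le\rho\}$. For every $\rho>0$,
$$
\mathbb E\log\frac{g_\rho}{\|g(W)\|}\le3N\delta\sqrt{\kappa\rho}.\tag{1}
$$
If $\delta\lesssim1$, there is a deterministic $\rho\approx1$ such that w.h.p., for all complex $E$ with $\|E\|\le\rho$,
$$
\|g(W+E)-g(W)\|\le\tfrac12\|g(W)\|,\qquad\|g'(W+E)\|+\|g''(W+E)\|\lesssim\|g(W)\| .
$$

*Proof.* Enumerate the weights as $w_1,\dots,w_N$. Define $u_j$ like $\log g_\rho$, but perturb only the first $j$ weights. Then $u_N\ge\dots\ge u_0=\log\|g(W)\|>-\infty$ almost surely.

Fix all weights except $w_j$, and view $u_{j-1}$ as a function $u(z)$ of $w_j=z\in\mathbb C$. It is subharmonic and at most $\delta\log^+|z|+O(1)$. By Jensen's formula and the Hadamard representation (Hayman and Kennedy, 1976, Ch. 4), such a function has the form
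$$
u(z)=\text{const}+\int\log\frac{|z-\zeta|}{\max(1,|\zeta|)}\,d\omega(\zeta),
$$
where $\omega$ is a positive measure of mass at most $\delta$. Since $\log(1+t)\le\sqrt t$,
$$
u_j-u_{j-1}=\max_{|e|\le\rho}u(w_j+e)-u(w_j)\le\int\sqrt{\rho/|w_j-\zeta|}\;d\omega(\zeta).
$$
The measure $\omega$ does not depend on $w_j$, and $\mathbb E|w_j-\zeta|^{-1/2}\le2\kappa\int_0^{1/(2\kappa)}t^{-1/2}dt\le3\sqrt\kappa$. Summing over $j$ gives (1).

Now choose $\rho_0$ so that the right side of (1) equals $(\log2)/\kappa$. By Markov's inequality, $g_{\rho_0}\le2\|g(W)\|$ w.h.p. The Schwarz lemma on complex lines then gives $\|g(W+E)-g(W)\|\le3\|g(W)\|\|E\|/\rho_0$ for $\|E\|\le\rho_0$. Take $\rho=\rho_0/6$, and bound the derivatives by Cauchy's estimates. ∎

**Theorem 4 (Gradient and Hessian with high probability).** In linear and ReLU networks, w.h.p.,
$$
\|\nabla\mathcal L\|+\|H\|\lesssim m+m^2,\qquad\|H_{kk}\|\approx m^2\quad\text{for all }k.
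$$
If moreover $m\le\kappa^{-c_0}$, then for all $k\ne\ell$,
$$
\|\nabla_{W_k}\mathcal L\|\approx\|H_{k\ell}\|\approx\lambda_{\max}(H)\approx-\lambda_{\min}(H)\approx m .
$$

*Proof.* Put $f=\langle Y,F\rangle$. We claim that w.h.p.
$$
\|F\|+\|F'\|+\|F''\|\lesssim m\lesssim|f| .\tag{2}
$$
The ReLU case is proved in Section 5. In the linear case, the first inequality is Lemma 3 for $g=P$. For the second, apply Lemma 3 to $f=\operatorname{tr}(CP)$. Replace $W_L$ by $(I+sX)W_L$ and $W_1$ by $W_1(I+tX')$. Then $\partial_s\partial_tf=\operatorname{tr}(CXPX')$. This equals $s_1(C)s_1$ for suitable rank-one $X,X'$ of norm one, built from top singular vectors. Hence $s_1\lesssim\|f''\|\lesssim|f|$.

We have $\nabla\mathcal L=F'^\top(F-Y)$ and $H=F'^\top F'+\langle F-Y,F''\rangle$. The diagonal blocks of $F''$ vanish, because $F$ is locally linear in each $W_k$. So (2) gives all the upper bounds. It also gives $|f|\approx m$ and $v:=\|F\|^2\approx m^2$.

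For positive $t_k$ with product $\tau$, homogeneity gives $\mathcal L(t_1W_1,\dots,t_LW_L)=\text{const}-\tau f+\tau^2v/2$. Therefore
$$
\langle\nabla_{W_k}\mathcal L,W_k\rangle=v-f,\qquad H_{kk}[W_k,W_k]=v,\qquad H_{k\ell}[W_k,W_\ell]=2v-f .
$$
The middle identity gives $\|H_{kk}\|\gtrsim m^2$. In the vanishing regime $v\le|f|/6$, so the other two give the lower bounds on the gradient and on $H_{k\ell}$. Finally, along $(W_1,\pm W_2,0,\dots,0)$ the Hessian takes the values $6v-2f$ and $2f-2v$. These have opposite signs and modulus at least $|f|$. ∎

**Consequences for Xavier and He init.** It remains to estimate $m$, which is a question about the forward pass. Part (a) below extends a fractional-moment argument of Hu et al. (2020) beyond Gaussian linear networks. The constants in (b) are those found for the forward pass by Hanin and Nica (2020).

**Proposition 5 (When curvature vanishes).** For an absolute constant $c>0$,
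$$
\mathbb Em\lesssim(pd\sigma^2)^{L/2}e^{-cL/(K^2d)}.\tag{3}
$$
Now let $pd\sigma^2=1$, fix $K$, and let $L\to\infty$ with $\kappa=L^{O(1)}$.

(a) If $d=o(L/\log L)$, then $\|\nabla\mathcal L\|+\|H\|\le e^{-\Omega(L/d)}$ with probability tending to one.

(b) Suppose in addition that the weights are Gaussian and $d\to\infty$. Then $\frac dL\log\lambda_{\max}$ and $\frac dL\log(-\lambda_{\min})$ converge in probability to $-1/2$ in linear networks. In ReLU networks with $n$ fixed and $L2^{-d}\to0$, they converge to $-5/4$.

(c) Take a Gaussian linear network with $n=d_{\rm out}=1$, $y_1=1$ and $\|Z\|=\|B\|=1$. If $2L/\log L\le d\le L$, then $\|H\|\to\infty$ in probability.

*Proof.* For a unit vector $u$, the variable $\bar X=\|\phi(W_ku)\|^2/(pd\sigma^2)$ is an average of $d$ i.i.d. copies of some $X\ge0$ with mean one. We have $\mathbb E|X-1|\ge c/K$. In the linear case this holds because each coordinate of $W_ku/\sigma$ has density at most $\sqrt2K$ (Rudelson and Vershynin, 2015, Thm. 1.2). In the ReLU case it holds because $\Pr(X=0)=1/2$ and necessarily $K\ge1/\sqrt{12}$.

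The Marcinkiewicz–Zygmund inequality now gives $\mathbb E|\bar X-1|\ge c'/(K\sqrt d)$. By Cauchy–Schwarz,
$$
(\mathbb E|\bar X-1|)^2\le\mathbb E(\bar X^{1/2}-1)^2\;\mathbb E(\bar X^{1/2}+1)^2\le8\,(1-\mathbb E\bar X^{1/2}).
$$
Iterating over the layers and summing over the $d$ basis vectors or the $n$ inputs proves (3). Markov's inequality and Theorem 4 give (a).

For (b), the log-norm of a propagated vector has i.i.d. increments $\frac12\log(\chi^2_{d'}/(pd))$ with $d'\sim\mathrm{Bin}(d,p)$. We condition on $d'\ge1$ in every layer, an event of probability tending to one. Since $\mathbb E\log\chi_j^2=\log j-1/j+O(j^{-2})$, an increment has mean
$$
-\frac{1+o(1)}{2d}\Big(\frac1p+\frac{1-p}{2p}\Big).
$$
Its variance is $O(1/d)$. Apply Chebyshev's inequality and Theorem 4, noting that $\log\kappa=o(L/d)$. In the linear case we also use $s_1\approx\|Pe_1\|$, which follows from (2) with $C=e_1e_1^\top$.

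For (c), put $u_k=W_{k:1}Z$ and $E_k=u_ku_{k-1}^\top/\|u_{k-1}\|^2$. Then $\mathbb E\|E\|^2=L$ and $F(W+tE)=(1+t)^LF$, so
$$
H[E,E]=L^2F^2-L(L-1)(1-F)F .
$$
Since $\mathbb EF^2=1/d$, we have $F\to0$ in probability. Also, $F$ is $\|u_{L-1}\|$ times an independent $\mathcal N(0,1/d)$ variable. The increments above therefore give $|F|\ge L^{-3/4-o(1)}$, and hence $\|H\|\ge L^{1/4-o(1)}$, with probability tending to one. ∎

**Implications for optimization.** Lemma 3 controls a whole neighbourhood of the initialization, so it also bounds the escape time.

**Proposition 6 (Escape time).** In linear networks, w.h.p. the following holds if $s_1\le\kappa^{-c_0}$.

(a) For any choice of minibatches, SGD satisfies $\|P(t)-P(0)\|\le\frac12\|P(0)\|$ as long as its step sizes sum to at most $\kappa^{-c}/s_1$, where $c$ is absolute.

(b) Let $n=d_{\rm out}=1$ and $y_1=1$, and suppose the initial output $F_0$ is positive (an event of probability $1/2$). Then gradient flow reaches $F=1/2$ in time $\lesssim1/s_1$. The normalized flow $\dot W=-\nabla\mathcal L/\|\nabla\mathcal L\|$ needs time at most $\|W(0)\|F_0^{-1/L}$.

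*Proof.* On the ball of Lemma 3 for $g=P$, every minibatch gradient is $\lesssim s_1$. The iterates therefore stay in this ball, which proves (a).

For (b) we use the standard homogeneity identity $\langle W,\nabla F\rangle=LF$. With $R=\|W\|^2$, it gives $\dot R=2L(1-F)F$ and $\dot F\ge(1-F)L^2F^2/R$. Hence $R\le R_0(F/F_0)^{2/L}$. The time to reach $F=1/2$ is at most $\int_{F_0}^{1/2}2R\,(LF)^{-2}dF\le R_0/F_0$, and $F_0\approx s_1$ by (2). The length of the path is at most $\int_{F_0}^{1/2}\sqrt R\,(LF)^{-1}dF\le\sqrt{R_0}\,F_0^{-1/L}$. ∎

In the linear setting of Proposition 5(b), SGD thus needs a total step size of $\exp((\frac12-o(1))L/d)$. This supplies the constant in the exponent of Hu et al. (2020), and gradient flow attains it in the example of Proposition 6(b).

## 4 Vanishing of the entire spectrum in linear MLPs

Theorem 4 describes the two ends of the spectrum. The eigenvalues in between can be exponentially smaller, and our main result locates all of them. Put
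$$
r=\min(\operatorname{rank}Z,\operatorname{rank}B),\qquad q=|\operatorname{rank}Z-\operatorname{rank}B|,\qquad J_i=(L-1)(d-i)+r-i .
$$
We assume $\operatorname{rank}C=r$, which is true for almost every choice of labels.

**Theorem 7 (The full Hessian spectrum).** Consider a linear network with $\operatorname{rank}C=r$. With probability at least $1-1/\kappa$, the following holds if $s_1\le\kappa^{-c_0}$. The nonzero eigenvalues of $H$, counted with multiplicity, can be partitioned into groups $\Lambda_1,\dots,\Lambda_r,\Lambda'_1,\dots,\Lambda_r'$ such that:

1. $\Lambda_i$ has exactly $L+2J_i$ elements, and each satisfies $|\lambda|\approx s_i$.
2. $\Lambda_i$ has at least $J_i+1$ positive and at least $J_i+1$ negative elements.
3. $\Lambda_i'$ has exactly $q$ elements, and each is positive with $\lambda\approx s_i^2$.

The same holds for unequal widths, $W_k\in\mathbb R^{d_k\times d_{k-1}}$ with $r\le d_k\le d$, if we set $J_i=\sum_{k=1}^{L-1}(d_k-i)+r-i$.

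The proof is in Appendix A. We close the network into a cycle through the residual and apply Lemma 3 to a discriminant. This yields well-conditioned bases that block-diagonalize all layers at once. In these bases the dominant part of the Hessian splits into sums of cyclic shifts, which can be inverted explicitly. No gap between the $s_i$ is assumed.

The group sizes add up to $2r(L-1)d-Lr^2+r(\operatorname{rank}Z+\operatorname{rank}B)$, which is the rank formula observed by Singh et al. (2021).

**Consequences at fixed width.** Fix $d$, the data and the weight distribution, and draw one infinite sequence of layers. The Lyapunov exponents $\gamma_i=\lim_L\frac1L\log s_i$ exist almost surely and are deterministic (Furstenberg and Kesten, 1960, applied to exterior powers).

**Corollary 8 (Almost sure rates).** If $\operatorname{rank}C=r$ and $\gamma_1<0$, then almost surely, for each $i\le r$,
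$$
\frac1L\log|\lambda|\to\gamma_i\ \text{ uniformly over }\lambda\in\Lambda_i,\qquad\frac{|\Lambda_i|}{Ld^2}\to\frac{2(d-i)+1}{d^2}.
$$
Every layer gradient and every off-diagonal block has exponential rate $\gamma_1$, and every diagonal block has rate $2\gamma_1$.

*Proof.* Take $\kappa=L^2$ in Theorems 4 and 7 and apply the Borel–Cantelli lemma. ∎

For $d=1$ and weights uniform on $[-\tau,\tau]$, we have $\gamma_1=\log\tau-1$. This is the exponent of Orvieto et al. (2021), now shown to be attained by each of the $L$ eigenvalues.

For Gaussian weights, $\gamma_i=\frac12\big[\log(2\sigma^2)+\psi\big(\frac{d-i+1}2\big)\big]$, where $\psi$ is the digamma function (Newman, 1986). For example, take Xavier initialization and $d=r=2$. Three quarters of the eigenvalues then decay at rate about $-0.29$, and one quarter at rate about $-0.98$.

**Consequences at growing width.** The next result covers LeCun initialization, also when $d\gg L$, and narrow networks with Xavier initialization.

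**Corollary 9 (Limiting spectral law).** Let the weights be Gaussian, with $d\sigma^2=\alpha$ fixed and $\operatorname{rank}C=d$, and let $d,L\to\infty$. Assume either $\alpha<1$ and $\log\kappa=o(L)$, or $\alpha=1$ and $\log\kappa=o(L/d)$. Then the empirical distribution of $|\lambda|^{2/L}/\alpha$ over the eigenvalues of $H$ converges in probability to the density $2t$ on $[0,1]$.

*Proof.* By (3), Theorem 7 applies with probability tending to one, and $\kappa^{c/L}\to1$. By Hanin and Paouris (2021, Thm. 1.2), the empirical distribution of $s_i^{2/L}/\alpha$ converges in probability to the uniform law on $[0,1]$, at any relative rate of $d$ and $L$. Since $|\Lambda_i|=(2(d-i)+1)L$, the last $j$ groups hold a fraction $(j/d)^2$ of the spectrum. The limiting distribution function is therefore $t^2$. ∎

## 5 Vanishing in ReLU networks

ReLU gates depend on the weights, so Lemma 3 does not apply directly. We remove this dependence by the sign-flipping argument of Hanin and Nica (2020), in a form that also preserves derivatives.

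**Lemma 10 (Independent gates).** Fix an input with $z=\phi(Ax)\ne0$. Let $(\tilde W,\tilde B)$ have the law of $(W,B)$. Independently, let $D_1,\dots,D_L$ be diagonal with i.i.d. Bernoulli$(1/2)$ entries, and put $g(\tilde W)=D_L\tilde W_L\cdots D_1\tilde W_1z$. There are diagonal sign matrices $\Sigma_0=I,\Sigma_1,\dots,\Sigma_L$ such that $W_k=\Sigma_k\tilde W_k\Sigma_{k-1}$ and $B=\tilde B\Sigma_L$ have the prescribed joint law and, almost surely, for all small real $E$,
$$
h(W+E)=\Sigma_L\,g\big((\tilde W_k+\Sigma_kE_k\Sigma_{k-1})_k\big).
$$

*Proof.* Put $u_1=\tilde W_1z$ and $u_k=\tilde W_kD_{k-1}u_{k-1}$. Let $\Sigma_k=\operatorname{diag}(\operatorname{sign}u_k)(2D_k-I)$, with $\operatorname{sign}0=1$. Given $\tilde W,\tilde B,D_1,\dots,D_{k-1}$, the matrix $\Sigma_k$ is uniform. The signs are therefore independent of $(\tilde W,\tilde B)$, and symmetry gives the claimed law.

By induction, layer $k$ of the ReLU network has preactivation $\Sigma_ku_k=(2D_k-I)|u_k|$ and activation $\Sigma_kD_ku_k$. Almost surely no coordinate of $u_k$ is zero, up to and including the first layer with $D_k=0$, if there is one. These gates are thus locally constant. If some $D_k=0$, both sides of the identity vanish near $W$. ∎

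*Proof of (2) for ReLU networks.* Conditionally on the gates, $g$ is either zero or satisfies Lemma 3. A union bound over the samples gives $\|h_a'\|+\|h_a''\|\lesssim\|h_a\|$ for all $a$. Since $\|B\|\lesssim1$ w.h.p., the first inequality follows.

For the second, write $f=\langle B,\Gamma\rangle$ with $\Gamma=\frac1n\sum_ay_ah_a^\top$. All summands have nonnegative entries, so some entry of $\Gamma$ is $\gtrsim m$. Conditionally on $W$ with $m>0$, the density of $f$ is therefore $\lesssim1/m$. Hence $|f|\gtrsim m$ w.h.p. ∎

**Corollary 11 (Full spectrum for one sample).** In a ReLU network with $n=d_{\rm out}=1$, let $d_k$ be the number of active neurons in layer $k$, and let $J=\sum_{k=1}^{L-1}(d_k-1)$. W.h.p., if $0<m\le\kappa^{-c_0}$, then $H$ has exactly $L+2J$ nonzero eigenvalues. All satisfy $|\lambda|\approx m$, and at least $J+1$ have each sign.

*Proof.* Condition on the gates and on $\tilde B$ in Lemma 10. Up to an orthogonal conjugation and rows and columns of zeros, $H$ is the Hessian of a linear network with widths $d,d_1,\dots,d_L$. Its readout has norm $\approx1$ w.h.p. The proof of (2) does not use equal widths, so this network has $s_1\approx|F|\approx m$. Apply Theorem 7 with $r=1$ and $q=0$, enlarging $c_0$ if needed. ∎

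## 6 Conclusion and outlook

In the vanishing regime, the Hessian spectrum of a linear network repeats the singular values of the product of its weights, with explicit multiplicities and up to polynomial factors. This gives the exponential decay rate of every eigenvalue and shows that negative curvature is present at every scale $s_1,\dots,s_r$.

Two questions remain open. We have not optimized the powers of $\kappa$, and finding them would describe the spectrum inside each group. For ReLU networks with several samples we determine the extreme eigenvalues but not the interior of the spectrum, because different samples see different gates.

## A Analysis of the Hessian of deep linear networks

Sections A.1–A.3 are deterministic. Section A.4 applies them to a random network.

### A.1 Notation and basic properties

Let $r_0=r_L=r$, and $r_k=d_k\ge r$ for $0<k<L$, so that $J_i=\sum_{k=1}^L(r_k-i)$. A *cycle* is a tuple $V$ of matrices $V_k\in\mathbb R^{r_k\times r_{k-1}}$. We view $V_k$ as a map from node $k-1$ to node $k$, with indices modulo $L$. Put $M=V_{L:1}$ and $T=V_{L:2}$.

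Order the eigenvalues of $M$ so that $|\mu_1|\ge\dots\ge|\mu_r|$, with conjugate pairs adjacent, and set $\mu_{r+1}=0$. Define
$$
\Delta(V)=\det M\cdot\prod_{i\ne j;\ i,j\le r}\big(\mu_i^{L-1}-\mu_j^{L-1}\big).
$$
This is a polynomial of degree at most $Ld^2$ in the entries of $M$. We call $V$ *regular* if

- $\|V\|\lesssim1$ and $\log(1/|\det M|)\lesssim1$, and
- $\Delta$ has no zero in a complex ball around $V$ of radius $\rho\approx1$, $\rho\le1$.

Throughout Sections A.1–A.3, $V$ is regular.

**Lemma 12 (Derivatives of eigenvalues).** For $i\le r$, the eigenvalue $\mu_i$ is holomorphic near $V$, and $\|\mu_i'\|+\|\mu_i''\|\lesssim|\mu_i|$ at $V$.

*Proof.* On the ball the eigenvalues are simple and nonzero. Since the ball is simply connected, they have holomorphic branches with holomorphic logarithms. They are bounded there by $(\|V\|+1)^L$, so at the centre $|\mu_i|\ge|\det M|(\|V\|+1)^{-L(r-1)}$.

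Hence $g=\log(\mu_i(\cdot)/\mu_i(V))$ vanishes at $V$ and satisfies $\operatorname{Re}g\le\Theta$ on the ball, for some $1\le\Theta\lesssim1$. The Borel–Carathéodory inequality on complex lines gives $|g|\le2\Theta\rho'/(\rho-\rho')\le1$ on the ball of radius $\rho'=\rho/(3\Theta)$. Apply Cauchy's estimates to $\mu_i(V)e^g$. ∎

### A.2 Forward pass

The next lemma is a discrete Floquet decomposition with control of the condition numbers.

**Lemma 13 (Simultaneous diagonalization).** There are complex matrices $Q_k$, with $Q_L=Q_0$ and $\|Q_k^{\pm1}\|\lesssim1$, such that
$$
Q_k^{-1}V_kQ_{k-1}=\operatorname{diag}(a_k^1,\dots,a_k^r,a_k^{r+1}).
$$
For $i\le r$, the $a_k^i$ are scalars with $|a^i_k|\approx1$ and $\prod_ka_k^i=\mu_i$. The last block has size $(r_k-r)\times(r_{k-1}-r)$.

*Proof.* Take right and left eigenvectors $u_i,v_i$ of $M$ with $v_i^\top u_j=\delta_{ij}$, and put
$$
\Pi_k^i=\mu_i^{-1}V_{k:1}u_iv_i^\top V_{L:k+1}\quad(i\le r),\qquad\Pi_k^{r+1}=I-\sum_{i\le r}\Pi^i_k .
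$$
These are complementary projections, of rank one for $i\le r$. They satisfy $\Pi_L^i=\Pi_0^i$ and $V_k\Pi_{k-1}^i=\Pi_k^iV_k$.

The derivative of $\mu_i$ along a perturbation $\varepsilon_k$ of layer $k$ is $v_i^\top V_{L:k+1}\varepsilon_kV_{k-1:1}u_i$. For $\varepsilon_k=XV_k$ it equals $\mu_i\operatorname{tr}(X\Pi_k^i)$. Since $X$ is arbitrary, Lemma 12 gives $\|\Pi_k^i\|\lesssim1$.

Let the columns of $Q_k$ be unit vectors $e_k^i$ spanning the ranges of $\Pi^i_k$ for $i\le r$, followed by an orthonormal basis of the range of $\Pi_k^{r+1}$. Make the same choice at nodes $0$ and $L$. The bound on the projections gives $\|Q_k^{-1}\|\lesssim1$.

We have $V_ke_{k-1}^i=a_k^ie_k^i$, so $|a_k^i|\le\|V_k\|$ and $\prod_ka^i_k=\mu_i$. For $\varepsilon_k=e_k^i(e_{k-1}^i)^*$, the derivative of $\mu_i$ is $\mu_i/a_k^i$. Lemma 12 then gives $|a_k^i|\gtrsim1$. ∎

### A.3 Hessian

Let $\Phi[\varepsilon]=(\operatorname{tr}M)''[\varepsilon,\varepsilon]$, and let $\varepsilon_k^{ij}$ be the blocks of $Q_k^{-1}\varepsilon_kQ_{k-1}$. For $k\ne\ell$, write $a^j_{(k,\ell)}=a_{\ell-1}^j\cdots a_{k+1}^j$ for the product along the open cyclic arc from $k$ to $\ell$. The product rule gives
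$$
\Phi=\sum_{i,j=1}^{r+1}\Phi_{ij},\qquad\Phi_{ij}[\varepsilon]=\sum_{k\ne\ell}\operatorname{tr}\big(\varepsilon_\ell^{ij}\,a^j_{(k,\ell)}\,\varepsilon_k^{ji}\,a^i_{(\ell,k)}\big)=\Phi_{ji}[\varepsilon].
$$
Block $r+1$ has dimension zero at node $0$, so $\Phi_{r+1,r+1}=0$.

Fix $i\le r$ and $j\ge i$, and put
$$
b_k=a_k^j/a_k^i,\qquad\nu=\mu_j/\mu_i,\qquad x_k=\varepsilon_k^{ji}/a_k^i,\qquad y_{\ell-1}^\top=\varepsilon_\ell^{ij}/a_\ell^i .
$$
The vectors $x_k,y_k$ lie in block $j$ at node $k$ and are unrelated to the data. In this notation,
$$
\Phi_{ij}[\varepsilon]=\mu_i\sum_{k\ne\ell}y_{\ell-1}^\top\,b_{(k,\ell)}\,x_k .\tag{4}
$$
The product of the $b_k$ over a full turn is $\nu I$, and $|\nu|\le1$. This includes the case $j=r+1$, where $\nu=0$.

**Lemma 14 (Domination and separation).** For $i<j\le r+1$, every product of cyclically consecutive $b_k$ has norm $\lesssim1$, and $|1-\nu^{L-1}|\gtrsim1$.

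*Proof.* Fix $k\ne\ell$ and unit vectors $x,y$. Perturb $V$ in two blocks only, by $x_k=tx$ and $y_{\ell-1}=sy$. Let $\mu_i(s,t)$ be the perturbed eigenvalue.

If $s=0$ or $t=0$, then $M$ is triangular with unchanged diagonal. So both first derivatives of $\mu_i(s,t)$ vanish at the origin. If $j\le r$, only the $2\times2$ block of $M$ with indices $i,j$ changes. It is a product of triangular matrices with unchanged diagonals, so its determinant stays $\mu_i\mu_j$. If $j=r+1$, only the entry $(i,i)$ of $M$ changes. In both cases
$$
\operatorname{tr}M=\mu_i(s,t)+\frac{\mu_i\mu_j}{\mu_i(s,t)}+\text{const}.
$$
Applying $\partial_s\partial_t$ at the origin and using (4), we obtain
$$
\mu_i\,y^\top b_{(k,\ell)}x=(1-\nu)\,\partial_s\partial_t\mu_i(0,0).
$$
Lemma 12 gives $\|b_{(k,\ell)}\|\lesssim1$, which covers products of at most $L-2$ factors. One more factor costs $\|b_k\|\lesssim1$, and each full turn contributes $|\nu|\le1$. This proves the first claim.

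The second claim is trivial for $j=r+1$. For $j\le r$, replace $V_L$ by $(I+t\Pi_L^j)V_L$. This multiplies $\mu_j$ by $1+t$ and fixes the other eigenvalues. The perturbed cycle stays in the zero-free ball for all complex $|t|\le\tau$, where $\tau\approx1$ and $\tau\le1$.

Suppose that $|1-\nu^{L-1}|\le\tau/4$. Using the principal logarithm, put $t=\exp\big(-\operatorname{Log}(\nu^{L-1})/(L-1)\big)-1$. Then $|t|\le\tau$ and $((1+t)\nu)^{L-1}=1$. So $\Delta$ vanishes in the ball, a contradiction. ∎

**Proposition 15 (Normal form).** There is a real linear surjection $\varepsilon\mapsto\xi$, with all singular values $\approx1$, such that $\Phi[\varepsilon]=\sum_\alpha c_\alpha\xi_\alpha^2$ for real $\varepsilon$. The coefficients form $r$ groups. The $i$-th has $L+2J_i$ elements of modulus $\approx|\mu_i|$, with at least $J_i+1$ of each sign. Moreover,
$$
\|M'[\varepsilon]\|^2+\|T'[\varepsilon]\|^2\lesssim|\mu_1|\sum_\alpha|c_\alpha|\xi_\alpha^2,\tag{5}
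$$
$$
s_i(M)\approx s_i(T)\approx s_i(V_{L-1:2})\approx|\mu_i|\qquad(i\le r).\tag{6}
$$

*Proof.* **Sizes.** For $j=i$, the form (4) has matrix $\mu_i(\mathbf 1\mathbf 1^\top-I_L)$ in the variables $x_k$. Its singular values are $(L-1)|\mu_i|$ and $|\mu_i|$.

For $j>i$, define the cyclic shift $(Sx)_k=b_kx_{k-1}$. Then (4) reads $\Phi_{ij}=\mu_i\,y^\top Gx$, with $G=I+S+\dots+S^{L-2}$. We have $(I-S)G=I-S^{L-1}$ and $S^L=\nu I$, so
$$
G^{-1}=\frac{I-S}{1-\nu^{L-1}}\sum_{t=0}^{L-1}S^{t(L-1)} .
$$
Lemma 14 gives $\|G^{\pm1}\|\lesssim1$.

Let $\mathcal V_i$ be the space of complex perturbations supported on the blocks whose smaller index is $i$. These spaces are mutually $\Phi$-orthogonal, and $\Phi$ vanishes on $\mathcal V_{r+1}$. By Lemma 13, the projections $\varepsilon\mapsto\varepsilon_{(i)}$ of this decomposition have norm $\lesssim1$. For $i\le r$ we have $\dim\mathcal V_i=L+2J_i$, and we have just shown that all singular values of $\Phi$ on $\mathcal V_i$ are $\approx|\mu_i|$.

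**Real structure.** Conjugation permutes the projections $\Pi_k^i$ as it permutes the $\mu_i$. It therefore preserves $\mathcal V_{r+1}$, each $\mathcal V_i$ with $\mu_i$ real, and $\mathcal V_i\oplus\mathcal V_{i+1}$ for each conjugate pair. Each of these spaces has a real orthonormal basis, in which $\Phi$ is real and symmetric. We choose this basis to diagonalize $\Phi$. Let $\xi$ collect the coordinates of $\varepsilon$ in these bases, omitting those of $\mathcal V_{r+1}$. This gives the normal form, and
$$
\sum_\alpha|c_\alpha|\xi_\alpha^2\approx\sum_{i\le r}|\mu_i|\,\|\varepsilon_{(i)}\|^2.\tag{7}
$$

**Signs.** A nondegenerate real quadratic form that vanishes on a subspace of dimension $J$ has at least $J$ eigenvalues of each sign. If $\mu_i$ is real, take the real perturbations supported on the blocks $(i,j)$ with $j>i$ and on the entry $(i,i)$ of layer 1. They form such a subspace, of dimension $J_i+1$.

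For a conjugate pair $(i,i+1)$, take the sum of the following three real spaces:

- the real perturbations supported on the blocks $(i,j)$ and $(i+1,j)$ with $j>i+1$, of dimension $2J_{i+1}$;
- those supported on the entries $(i,i+1)$ and $(i+1,i)$ of layer 1, of dimension $2$;
- the vectors $\varepsilon+\bar\varepsilon$, where $\varepsilon$ is supported on the entries $(i,i)$ and $\varepsilon_k^{ii}/a_k^i\in\omega\mathbb R$ for a fixed $\omega\ne0$ with $\operatorname{Re}(\mu_i\omega^2)=0$, of dimension $L$.

These spaces are mutually $\Phi$-orthogonal, and $\Phi$ vanishes on each by (4). Their total dimension is $2J_{i+1}+L+2=(J_i+1)+(J_{i+1}+1)$. Since $|\mu_i|=|\mu_{i+1}|$, we can distribute the coefficients between the two groups as claimed.

**Remaining bounds.** Block $(i,j)$ of $T'[\varepsilon]$, where $i\le r$, equals $\sum_{k\ge2}a^i_{L:k+1}\varepsilon_k^{ij}a^j_{k-1:2}$. Put $\iota=\min(i,j)$. By Lemmas 13 and 14, the $k$-th term has norm
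$$
\lesssim|a^\iota_{L:k+1}a^\iota_{k-1:2}|\,\|\varepsilon_k^{ij}\|\lesssim|\mu_\iota|\,\|\varepsilon_{(\iota)}\| .
$$
The same argument applies to $M'[\varepsilon]$. Together with (7), this gives (5).

Finally, consider $V_{L-1:2}$ in the bases of Lemma 13. By Lemma 14, each of its diagonal blocks of index $j\ge i$ has norm $\lesssim|a^i_{L-1:2}|\approx|\mu_i|$. The blocks of index below $i$ have total rank $i-1$. Hence
$$
|\mu_i|\approx s_i(M)\lesssim s_i(T)\lesssim s_i(V_{L-1:2})\lesssim|\mu_i|,
$$
which is (6). ∎

### A.4 Proof of Theorem 7

Transposing the network exchanges $B$ and $Z^\top$, so we may assume $\operatorname{rank}B=r$ and $\operatorname{rank}Z=r+q$. Write $B=B_0O^\top$, where $O$ has $r$ orthonormal columns and $B_0$ is injective. Put
$$
U_0=ZY^\top B_0,\qquad U=Z(Y-F)^\top B_0,
$$
with $F$ evaluated at initialization. Since $C=U_0O^\top$, all $r$ singular values of $U_0$ are $\approx1$. Also $\|U-U_0\|\lesssim s_1$, so the same holds for $U$ in the vanishing regime. Define the cycle
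$$
V=(W_1U,\ W_2,\ \dots,\ W_{L-1},\ O^\top W_L),
$$
and define $V^0$ in the same way with $U_0$ in place of $U$.

**Step 1: $V$ is regular.** The map $W\mapsto V^0$ is a deterministic linear surjection with singular values $\approx1$. As $W$ varies, $M(V^0)$ ranges over all $r\times r$ matrices. So $\Delta(V^0)$ and $\det M(V^0)$ are nonzero polynomials in $W$, of degree at most $Ld^2$ in each variable. By Lemma 3, w.h.p. there is a complex ball of radius $\approx1$ around $V^0$ on which $\Delta\ne0$ and $|\det M|\ge\frac12|\det M(V^0)|$.

There is a fixed $W^*$ of norm $\lesssim1$ at which every $V_k^0$ is a rectangular identity matrix, so that $M=I$. Apply (1) to $g=\det M(V^0)$, with a radius $\rho=\kappa^c$ that exceeds $\|W-W^*\|$ w.h.p. Then $g_\rho\ge1$, and Markov's inequality gives $\log(1/|\det M(V^0)|)\lesssim1$ w.h.p.

Since $\|V-V^0\|\lesssim s_1\le\kappa^{-c_0}$, the cycle $V$ lies within half the radius of the ball once $c_0$ is large. Hence $V$ is regular, with constants independent of $c_0$. Moreover $M=O^\top PU$ and $P=W_LV_{L-1:2}W_1$, so $s_i(M)\lesssim s_i\lesssim s_i(V_{L-1:2})$. By (6),
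$$
s_i\approx|\mu_i|\approx s_i(T)\qquad(i\le r).\tag{8}
$$

**Step 2: the Gauss–Newton term.** For a real perturbation $E$ of $W$, put $\varepsilon=(E_1U,E_2,\dots,E_{L-1},O^\top E_L)$. Since $\langle Y-F,BP''Z\rangle=\operatorname{tr}(O^\top P''U)$,
$$
H[E,E]=\|F'[E]\|^2-\Phi[\varepsilon].
$$
Let the $q$ columns of $U_\perp$ be an orthonormal basis of the orthogonal complement of $\operatorname{range}U$ in $\operatorname{range}Z$, and put $\zeta=E_1U_\perp$. The matrices $Z$ and $[U,U_\perp]$ have the same range. Their nonzero singular values are $\approx1$, as are those of $B_0$. Using $O^\top PU_\perp=TW_1U_\perp$, we get
$$
\|F'[E]\|^2\approx\|M'[\varepsilon]\|^2+\|T\zeta+T'[\varepsilon]W_1U_\perp\|^2 .
$$
Now use (5), (8) and $\frac12\|u\|^2-\|v\|^2\le\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. For some $1\le\theta\lesssim1$,
$$
\theta^{-1}\|T\zeta\|^2-\theta s_1\sum_\alpha|c_\alpha|\xi_\alpha^2\ \le\ \|F'[E]\|^2\ \le\ \theta\|T\zeta\|^2+\theta s_1\sum_\alpha|c_\alpha|\xi_\alpha^2 .
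$$
Choose $c_0$ so that $\theta s_1\le\frac12$. Then
$$
\sum_\alpha\big(-c_\alpha-\tfrac12|c_\alpha|\big)\xi_\alpha^2+\theta^{-1}\|T\zeta\|^2\ \le\ H[E,E]\ \le\ \sum_\alpha\big(-c_\alpha+\tfrac12|c_\alpha|\big)\xi_\alpha^2+\theta\|T\zeta\|^2.\tag{9}
$$

**Step 3: eigenvalues.** The singular value decomposition of $T$ gives $\|T\zeta\|^2=\sum_{i\le r}\sum_{j\le q}s_i(T)^2\eta_{ij}^2$, where the $\eta_{ij}$ are orthonormal linear functionals of $\zeta$. The map $E\mapsto(\varepsilon,\zeta)$ is surjective with singular values $\approx1$, and hence so is $E\mapsto(\xi,\eta)$. Adding orthonormal coordinates on its kernel gives an invertible matrix $R$ with $\|R^{\pm1}\|\lesssim1$.

Inequality (9) now reads $R^\top D_-R\preceq H\preceq R^\top D_+R$, with $D_\pm$ diagonal. Up to positive factors $\approx1$, the entries of both $D_-$ and $D_+$ are the numbers $-c_\alpha$, the numbers $s_i(T)^2$ repeated $q$ times each, and zeros.

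By Ostrowski's theorem (Horn and Johnson, 2013, Thm. 4.5.9), the $k$-th largest eigenvalue of $R^\top D_\pm R$ is that of $D_\pm$ times a factor between $s_{\min}(R)^2$ and $s_{\max}(R)^2$. By the min–max principle, the $k$-th largest eigenvalue of $H$ lies between those of $R^\top D_-R$ and $R^\top D_+R$. It therefore has the same sign as the $k$-th largest number in the list above and, up to a factor $\approx1$, the same size. Proposition 15 and (8) give the three claims of the theorem. ∎
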